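\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}

\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf The deepest point of spherical depth: a cube-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherical depth (DCOPS) of a point is the probability that it is covered by the ball whose diameter joins two independent observations. We prove that every distribution on $\R^k$ has a point of depth at least $c(k\log (ek))^{-1/3}$, and that some smooth distributions have no point of depth above $4k^{-1/3}$. This determines the exponent in a problem of B\'ar\'any, for which the known bounds were $1/(k+1)$ and $1/2$. The worst breakdown point of the deepest point has the same exponent. For $n$ functional observations the guaranteed depth is exactly of order $n^{-1/3}$. The upper bounds hold on every Riemannian manifold. The lower bounds extend to Hadamard manifolds, with a factor depending on the curvature.
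\end{abstract}

\section{Introduction}

A depth function orders data from the center outwards, and its maximizer serves as a median. For this to be useful, some point has to be deep. For the half--space depth of \cite{tukey1975} this is guaranteed by the centerpoint theorem \cite{rado1946}: each distribution on $\R^k$ has a point of depth at least $1/(k+1)$, and this value is optimal. The robustness of Tukey's median is derived from that theorem, see \cite{donoho1992}.

Spherical depth was proposed in \cite{elmore2006}. Fraiman, Gamboa and Moreno \cite{fraiman2017} carried it, under the name DCOPS, to Riemannian manifolds and to functional data analysis (FDA). Write $B_{xy}$ for the closed ball having the segment from $x$ to $y$ as a diameter, with $B_{xx}=\{x\}$. If $X_1,X_2$ are independent with distribution $P$, the depth of $p$ and the \textit{maximal depth} are
\[
BD(p;P):=\Pr\left(p\in B_{X_1X_2}\right),\qquad \Delta(P):=\sup_p BD(p;P).
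\]
For a sample $x_1,\dots,x_n$, the empirical depth $\widehat{BD}_n(p)$ is the proportion of the $\binom n2$ balls $B_{x_ix_j}$, $i<j$, that contain $p$. In a Euclidean or Hilbert space, $p\in B_{xy}$ means $\ip{x-p}{y-p}\le0$.

The main argument for DCOPS is that it remains computable in high dimension. It is then natural to ask what happens to its center there.
\begin{itemize}
\item[Q1)] \textit{Dimension.} How small can $\Delta(P)$ be in $\R^k$, or on a $k$--dimensional manifold?
\item[Q2)] \textit{Functional data.} How small can $\max\widehat{BD}_n$ be when the dimension is unrestricted?
\item[Q3)] \textit{Robustness.} How much contamination is the deepest point certain to resist?
\end{itemize}

In $\R^k$, Q1 is a problem of B\'ar\'any, recorded in \cite{magazinov2015}. It asks for the largest $b_k$ such that, for any $n$ points, some point lies in $B_{x_ix_j}$ for at least $b_kn^2$ ordered pairs $(i,j)$. Ashok, Rajgopal and Govindarajan \cite{ashok2014} and Magazinov and Sober\'on \cite{magazinov2015} showed that a Tukey centerpoint gives $b_k\ge 1/(k+1)$. Collinear points give $b_k\le1/2$, see \cite{ashok2014}. To our knowledge these are the best bounds available, and they leave open whether $b_k$ tends to zero. On Hadamard manifolds the value $1/(k+1)$ follows in the same way from the centerpoint theorem of Rusciano \cite{rusciano2020}, which was recently applied to horospherical depth in \cite{jiang2026}.

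We show that neither bound has the right order. For every $k$,
\begin{equation}\label{main1}
10^{-6}\,\big(k\log (ek)\big)^{-1/3}\ \le\ b_k\ \le\ 4\,k^{-1/3}.
\end{equation}
In an infinite dimensional Hilbert space, for every $n\ge2$,
\begin{equation}\label{main2}
10^{-6}\,n^{-1/3}\ \le\ \min_{x_1,\dots,x_n}\ \max_p\ \widehat{BD}_n(p)\ \le\ 22\,n^{-1/3}.
\end{equation}
Thus, for any $n$ points in any dimension, at least a constant times $n^{5/3}$ of the diametral balls have a common point, and this order cannot be improved. We also show that the breakdown point of the deepest point is comparable to $\Delta(P)$, which answers Q3. The numerical constants have not been optimized. A factor $(\log k)^{1/3}$ remains between the two sides of (\ref{main1}).

The lower bounds do not use half--space depth. If all depths are small, then all one--dimensional projections of the suitably shrunk data are concentrated at a common scale. An argument going back to Nikishin \cite{nikishin1970} upgrades this to a quadratic tail bound, once a few observations are discarded. Discarding moves the barycenter and changes the scale, so we choose the center, the scale and the weights simultaneously by a fixed point theorem. The weighted data then have mean zero although very few of their inner products are negative, and this forces their number and their dimension to be large. The upper bounds come from a finite symplectic geometry.

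The plan is the following. Section \ref{setup} collects the geometric tools. Section \ref{results} states the results, for manifolds in Subsection \ref{props} and for FDA in Subsection \ref{fda}. Section \ref{examples} treats the sphere, positive definite matrices and the extremal configuration in $\R^k$. Section \ref{conclusion} concludes, and the Appendix contains the main proofs.

\section{Hadamard manifolds}\label{setup}

\subsection{The setup}

Throughout, $(\M,g)$ is a complete connected Riemannian manifold of dimension $k$ with distance $d$. If $x$ and $y$ are joined by a unique minimizing geodesic, its midpoint is written $\frac{xy}2$, and $B_{xy}$ is the closed ball with center $\frac{xy}{2}$ and radius $d(x,y)/2$.

A \textit{Hadamard manifold} is simply connected and has non--positive sectional curvature. Its geodesics are unique, and each map $\exp_o$ is a diffeomorphism, with inverse $\log_o$. We use the following standard facts about such manifolds, see \cite{bridson1999} and \cite{karcher1977}.
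\begin{itemize}
\item[G1)] $d(x,x')\ge\Vert\log_ox-\log_ox'\Vert$.
\item[G2)] $d\big(p,\frac{xx'}2\big)^2\le\frac12d(p,x)^2+\frac12d(p,x')^2-\frac14d(x,x')^2$.
\item[G3)] The function $\frac12d(\cdot,x)^2$ is smooth, with gradient $-\log_px$ at $p$. If the curvature is at least $-\kappa^2$, $\kappa\ge0$, then its Hessian at $p$ lies between $g$ and $(1+\kappa\, d(p,x))\,g$.
\item[G4)] Closed balls are compact and convex, and the nearest point projection onto them is $1$--Lipschitz.
\end{itemize}
Given weights $\lambda_i\ge0$, not all zero, the \textit{barycenter} $o$ of $x_1,\dots,x_n$ is the minimizer of $\sum_i\lambda_id(\cdot,x_i)^2$. By G3 it is unique and satisfies $\sum_i\lambda_i\log_ox_i=0$. By G4 it belongs to every closed ball containing all the $x_i$. Uniqueness and compactness make it a continuous function of the weights.

\subsection{Geodesic balls seen from a tangent space}

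The curvature enters the main proof only through the next lemma.

\begin{lemma}\label{tangent}
Let $\M$ be a Hadamard manifold with curvature at least $-\kappa^2$. Let $o,x,x'$ lie in a closed ball of radius $r$, and put $y=\log_ox$, $y'=\log_ox'$ and $h=1+5\kappa r$. If $v\in T_o\M$ satisfies
\[
\ip{y}{y'}-\ip{v}{y+y'}+h\Vert v\Vert^2\le0,
\]
then $p=\exp_ov$ belongs to $B_{xx'}$.
\end{lemma}

\begin{proof}
As $h\ge1$, we have $\Vert v-\frac{y+y'}2\Vert\le\frac12\Vert y-y'\Vert$. Hence $\Vert v\Vert\le(\Vert y\Vert^2+\Vert y'\Vert^2)^{1/2}\le3r$, and the geodesic from $o$ to $p$ stays within distance $5r$ of $x$. By G3 and Taylor's formula, $d(p,x)^2\le\Vert y\Vert^2-2\ip vy+h\Vert v\Vert^2$. Adding the same inequality for $x'$ and using G1,
\[
d(p,x)^2+d(p,x')^2\le\Vert y-y'\Vert^2\le d(x,x')^2 .
\]
Now G2 gives $d(p,\frac{xx'}2)\le d(x,x')/2$.
\end{proof}

We record three elementary facts. First, whenever $P(A)>0$,
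\begin{equation}\label{cond}
\Delta(P)\ge P(A)^2\,\Delta\big(P(\cdot\mid A)\big).
\end{equation}
Second, let $P_n$ be the empirical measure of $x_1,\dots,x_n$, $n\ge2$. A point of $B_{x_ix_i}$ lies in $B_{x_ix_j}$ for every $j$. Counting separately for each $i$ therefore gives
\begin{equation}\label{UV}
BD(p;P_n)\le\widehat{BD}_n(p)\le\tfrac n{n-1}\,BD(p;P_n).
\end{equation}
Third, if $x,x'$ are within distance $R$ of $o$, then $B_{xx'}$ is within distance $3R$ of $o$, so the depth vanishes at infinity (as in \cite{fraiman2017}). By Fatou's lemma it is upper semicontinuous on a Hadamard manifold, and weakly sequentially upper semicontinuous on a separable Hilbert space. In both cases deepest points exist.

\section{The maximal depth of DCOPS}\label{results}

\subsection{The deepest point on Riemannian manifolds}\label{props}

From now on $c:=10^{-6}$.

\begin{enumerate}
\item (\textit{Existence of a deep point.}) Our main result needs no density, symmetry or moment condition.

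\begin{theorem}\label{lower}
Let $\M$ be a Hadamard manifold with curvature at least $-\kappa^2$. Let $B\subset\M$ be a closed ball of radius $r$, and put $h=1+5\kappa r$.
\begin{enumerate}
\item[(a)] For all $x_1,\dots,x_n\in B$,
\[
\Delta(P_n)\ge c\,\big(h^2\min\{n,\,k\log(ek)\}\big)^{-1/3}.
\]
\item[(b)] For every distribution $P$ on $\M$,
\[
\Delta(P)\ge c\,P(B)^2\,\big(h^2k\log(ek)\big)^{-1/3}.
\]
\end{enumerate}
In particular, every distribution on $\R^k$ satisfies $\Delta(P)\ge c\,(k\log(ek))^{-1/3}$.
\end{theorem}

See Appendix (A) for the proof. Under pinched negative curvature, and in particular in hyperbolic space, the radius disappears from the bound.

\begin{theorem}\label{pinched}
Let $\M$ be a Hadamard manifold with curvature in $[-\kappa^2,-1]$. Then every distribution $P$ on $\M$ satisfies
\[
\Delta(P)\ge\frac c4\,\big((1+5\kappa)^2\,k\log(ek)\big)^{-1/3}.
\]
\end{theorem}

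This is shown in Appendix (B).

\item (\textit{Sharpness of the exponent.}) On no manifold can the exponent $1/3$ be improved.

\begin{theorem}\label{upper}
Let $\M$ be any complete Riemannian manifold of dimension $k$.
\begin{enumerate}
\item[(a)] There is a distribution $P$ with a smooth compactly supported density such that $\Delta(P)\le4k^{-1/3}$. There are also arbitrarily large finite sets whose uniform distributions satisfy this bound.
\item[(b)] For each $n\ge2$ there are $n$ distinct points of $\M$ such that
\[
\max_p\widehat{BD}_n(p)\le22\min\{n,k\}^{-1/3}.
\]
\end{enumerate}
\end{theorem}

The examples, built in Appendix (C), lie in a small convex neighborhood, so their balls are well defined. Theorems \ref{lower}(a) and \ref{upper}(a) give (\ref{main1}).

\item (\textit{Breakdown.}) The \textit{breakdown point} $\eps^*(P)$ is the infimum of those $\eps\in(0,1]$ for which the deepest points of the mixtures $(1-\eps)P+\eps Q$, with $Q$ ranging over all distributions, form an unbounded set.

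\begin{theorem}\label{breakdown}
\begin{enumerate}
\item[(a)] On a Hadamard manifold or a separable Hilbert space, every $P$ satisfies $\eps^*(P)\ge\Delta(P)/4$.
\item[(b)] Let $X$ have distribution $P$ in a separable Hilbert space of dimension at least $2$. If $\ip Xe$ has no atoms for some unit vector $e$, then $\eps^*(P)\le\Delta(P)/(1+\Delta(P))$.
\end{enumerate}
\end{theorem}

The proof is in Appendix (D). Combining Theorems \ref{lower}, \ref{upper}(a) and \ref{breakdown} gives the following.

\begin{corollary}[Robustness of the deepest point]
For $k\ge2$, with the infimum taken over all distributions on $\R^k$,
\[
\frac c4\,\big(k\log(ek)\big)^{-1/3}\le\inf_P\eps^*(P)\le4k^{-1/3}.
\]
\end{corollary}
\end{enumerate}

\subsection{The exact order for FDA}\label{fda}

For functional data the sample size takes the place of the dimension, and no logarithm is lost.

\begin{theorem}\label{hilbert}
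Let $\Hs$ be an infinite dimensional separable Hilbert space.
\begin{enumerate}
\item[(a)] Every sample of size $n\ge2$ satisfies $\max_p\widehat{BD}_n(p)\ge c\,n^{-1/3}$. Some sample of $n$ distinct points satisfies $\max_p\widehat{BD}_n(p)\le22\,n^{-1/3}$.
\item[(b)] For every $\eps>0$ there is a finite mixture $P$ of non--degenerate Gaussian measures on $\Hs$ with $\eps^*(P)\le\Delta(P)<\eps$.
\end{enumerate}
\end{theorem}

We prove this in Appendix (E).

\section{Some examples}\label{examples}

\subsection{The sphere}

Theorem \ref{lower} fails in positive curvature. Let $S^k$ be the unit sphere of $\R^{k+1}$. If $y\neq-x$, then $\frac{xy}2=(x+y)/\Vert x+y\Vert$ and $\cos(d(x,y)/2)=\Vert x+y\Vert/2$. So $p\in B_{xy}$ if and only if
\[
\ip px+\ip py-\ip xy\ge1,
\]
and then one of the three terms is at least $1/3$. Under the uniform distribution $P$, a cap $\{x:\ip\theta x\ge u\}$ with $0\le u<1$ has measure at most $e^{-(k+1)u^2/2}$, see \cite[Lemma 2.2]{ball1997}. Hence $\Delta(P)\le3e^{-(k+1)/18}$.

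\subsection{Positive definite matrices}

The $m\times m$ positive definite matrices, with $d(A,B)=\Vert\log(A^{-1/2}BA^{-1/2})\Vert$ in the Hilbert--Schmidt norm, form a Hadamard manifold of dimension $m(m+1)/2$. The plane spanned by orthonormal symmetric matrices $U,V$ at the identity has curvature $-\frac14\Vert UV-VU\Vert^2\ge-1$. Suppose that a ball of radius $r$ carries half of the mass. By Theorems \ref{lower} and \ref{breakdown}, both $\Delta(P)$ and $\eps^*(P)$ are at least an absolute constant times
\[
\big((1+r)\,m\big)^{-2/3}\big(\log (em)\big)^{-1/3}.
\]
The bound given by a half--space centerpoint is of order $m^{-2}$.

\subsection{A configuration in $\R^k$ with no deep point}

The points below are the classical Euclidean representation of a symplectic strongly regular graph, see \cite{brouwer2012}. We derive all the properties that we use.

\begin{lemma}\label{config}
Let $q$ be a prime, $N=q^3+q^2+q+1$ and $k\ge(q^3+q)/2$. There are $a_1,\dots,a_N\in\R^k$ such that each $p\in\R^k$ lies in $B_{a_ia_j}$ for at most $2N^2/q$ ordered pairs $(i,j)$, diagonal pairs included.
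\end{lemma}

\begin{proof}
Index the $N$ lines through the origin of $\mathbb F_q^4$ by $1,\dots,N$. Let $S_{ij}=1$ if lines $i$ and $j$ are orthogonal for the form $u_1v_2-u_2v_1+u_3v_4-u_4v_3$, and $S_{ij}=0$ otherwise. The matrix $S$ is symmetric with unit diagonal. Each row has $D=q^2+q+1$ ones, and two different rows have $q+1$ ones in common. Thus $S^2=q^2I+(q+1)\mathbf 1\mathbf 1^t$, and the eigenvalues of $S$ on $\mathbf 1^\perp$ are $\pm q$.

Since the trace of $S$ is $N$, the eigenspace $V$ of $-q$ has dimension $(q^3+q)/2$. The orthogonal projection onto $V$ is
\[
\Pi=\frac12\Big(I-\frac Sq\Big)+\gamma\,\mathbf 1\mathbf 1^t,\qquad\gamma=\frac1{2q(q+1)},
\]
as one checks on $\mathbf 1^\perp$ and on $\mathbf 1$, using $N=(q+1)(q^2+1)$. Let $a_i\in V$ be the columns of $\Pi$, and embed $V$ linearly and isometrically in $\R^k$. Then $\sum_ia_i=0$, and $\sum_i\ip\theta{a_i}^2\le1$ for every unit vector $\theta$. Also $\ip{a_i}{a_j}=\gamma$ whenever $S_{ij}=0$.

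Write $p=\rho\theta$ with $\rho\ge0$ and $\Vert\theta\Vert=1$. If $S_{ij}=0$ and $p\in B_{a_ia_j}$, then $\gamma+\rho^2\le\rho\ip\theta{a_i+a_j}$, whence $\ip\theta{a_i+a_j}\ge2\sqrt\gamma$. The average of $\ip\theta{a_i+a_j}^2$ over all ordered pairs is at most $2/N$. By Markov's inequality the proportion of such pairs is at most
\[
\frac1{2N\gamma}=\frac q{q^2+1}<\frac1q.
\]
The pairs with $S_{ij}=1$ have proportion $D/N<1/q$.
\end{proof}

\section{Concluding remarks}\label{conclusion}

\begin{itemize}
\item The guaranteed maximal depth of DCOPS in $\R^k$, and the guaranteed breakdown point of its median, are both $k^{-1/3+o(1)}$. They tend to zero, but much more slowly than the centerpoint constant of half--space depth. With our constants, the gain over $1/(k+1)$ appears only in very high dimension.
\item For functional samples the order is exactly $n^{-1/3}$. No positive bound holds for all distributions on an infinite dimensional Hilbert space.
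\item We do not know whether the logarithm in (\ref{main1}) is necessary. It comes from a single integral, in Step 4 below. We also do not know whether the factor $h$ can be dropped on a general Hadamard manifold.
\end{itemize}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $\mu$ be the uniform probability on $\{1,\dots,n\}$, and let $\E_i$ denote the average over the index $i$. The next lemma is a quantitative finite form of Nikishin's factorization theorem \cite{nikishin1970}. Its proof follows the usual exhaustion argument, see \cite[III.H]{wojtaszczyk1991}.

\begin{lemma}\label{nikishin}
Let $w_1,\dots,w_n\in\R^k$ and $s,\eta>0$. Suppose that $\mu\{i:|\ip\theta{w_i}|\ge s\}\le\eta$ for all unit vectors $\theta$. Then there is a set $E$ with $\mu(E)\le10\eta$ such that $\Vert w_i\Vert\le2s\sqrt k$ for $i\notin E$, and
\[
\mu\{i\notin E:|\ip\theta{w_i}|\ge\tau\}\le32\,\eta\,s^2/\tau^2\qquad(\Vert\theta\Vert=1,\ \tau\ge3s).
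\]
\end{lemma}

\begin{proof}
We may take $s=1$. The hypothesis then holds for all $\Vert\theta\Vert\le1$. Call a nonempty set $A$ of indices \textit{heavy} if there is a vector $v$ with
\[
|\ip v{w_i}|\ge1\ \text{ for all } i\in A,\qquad\Vert v\Vert^2\le\min\Big\{\frac18,\frac{\mu(A)}{32\eta}\Big\}.
\]
Choose a maximal, possibly empty, family of disjoint heavy sets $A_1,A_2,\dots$, with vectors $v_1,v_2,\dots$. Let $E_1$ be its union.

Suppose that $\sum_{l\le m}\Vert v_l\Vert^2\le1/4$, and let $V=\sum_{l\le m}\pm v_l$ with independent uniform signs. Then $\Pr(\Vert V\Vert>1)\le1/4$. If $i\in A_l$ with $l\le m$, then for any choice of the other signs, one of the two signs of $v_l$ gives $|\ip V{w_i}|\ge1$. So both $\Vert V\Vert\le1$ and $|\ip V{w_i}|\ge1$ hold with probability at least $1/4$. Averaging over $i$ and applying the hypothesis to $V$, we obtain
\[
\mu(A_1\cup\dots\cup A_m)\le4\eta .
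\]
If the full sum $\sum_l\Vert v_l\Vert^2$ exceeded $1/4$, some partial sum would lie in $(1/8,1/4]$. The corresponding union would have measure greater than $32\eta/8=4\eta$, a contradiction. Hence $\mu(E_1)\le4\eta$.

For $\tau\ge3$, the set $\{i\notin E_1:|\ip\theta{w_i}|\ge\tau\}$ has measure at most $32\eta/\tau^2$. Otherwise it would be heavy with $v=\theta/\tau$, against maximality.

Finally, let $E_2=\{i:\Vert w_i\Vert>2\sqrt k\}$, and let the unit vector $\Theta$ have independent uniform coordinates $\pm k^{-1/2}$. For $i\in E_2$, the variable $Z=\ip\Theta{w_i}^2$ satisfies $\E Z>4$ and $\E Z^2\le3(\E Z)^2$. The Paley--Zygmund inequality gives $\Pr(Z\ge1)\ge3/16$. Averaging over $i$ yields $\mu(E_2)\le16\eta/3$. Take $E=E_1\cup E_2$.
\end{proof}

We also use Kakutani's theorem \cite{kakutani1941}: \textit{if $\Lambda\subset\R^n$ is nonempty, compact and convex, and $\lambda\mapsto\Gamma(\lambda)\subset\Lambda$ has nonempty convex values and a closed graph, then $\lambda\in\Gamma(\lambda)$ for some $\lambda\in\Lambda$.}

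\begin{enumerate}[label=(\Alph*),wide]

\item \textbf{Proof of Theorem \ref{lower}.}

(a) Put $\delta=\Delta(P_n)$. Since $x_1\in B_{x_1x_j}$ for all $j$, we have $\delta\ge1/n$. We may assume $\delta\le2^{-13}$, because $2^{-13}>c$. Identify all tangent spaces with $\R^k$ through a continuous orthonormal frame, and let
\[
\Lambda=\{\lambda\in[0,1]^n:\ \E_i\lambda_i\ge7/8\}.
\]
For $\lambda\in\Lambda$, let $o\in B$ be the barycenter with weights $\lambda$, and set
\[
y_i=\log_ox_i,\qquad t_i=\E_j\,\lambda_j|\ip{y_i}{y_j}| .
\]
Let $t$ be the $\lceil n/16\rceil$--th largest of $t_1,\dots,t_n$, and let $s=12\sqrt{ht}$. All these quantities are continuous in $\lambda$, and
\begin{equation}\label{quantile}
\mu\{i:t_i>t\}\le\tfrac1{16}\le\mu\{i:t_i\ge t\}.
\end{equation}
Write $\Phi_v(i,j)=\ip{y_i}{y_j}-\ip v{y_i+y_j}+h\Vert v\Vert^2$. By Lemma \ref{tangent},
\begin{equation}\label{shallow}
(\mu\times\mu)\{(i,j):\Phi_v(i,j)\le0\}\le\delta\qquad\text{for every }v\in\R^k.
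\end{equation}

\textit{Step 1: projections are concentrated.} Fix $\lambda\in\Lambda$ and let
\[
J=\{j:\lambda_j\ge1/2,\ t_j\le t\}.
\]
Then $\mu(J)\ge1-\frac14-\frac1{16}=\frac{11}{16}$. If $t=0$, then $\ip{y_i}{y_j}=0$ on $J\times J$, which contradicts (\ref{shallow}) with $v=0$. So $t>0$, and we can define
\[
u_i=\frac t{\max\{t,t_i\}}\in(0,1],\qquad w_i=u_iy_i .
\]
We have $\E_j\lambda_j|\ip{w_i}{y_j}|=u_it_i\le t$. By Markov's inequality,
\begin{equation}\label{rows}
\mu\{j\in J:\ip{w_i}{y_j}>16t\}\le\tfrac18\qquad\text{for every }i.
\end{equation}

Given a unit vector $\theta$, put $v=4\sqrt{t/h}\,\theta$, so that $h\Vert v\Vert^2=16t$. Let
\[
A=\{j\in J:\ip v{y_j}\le-16t\}.
\]
If $i,j\in A$ and $\ip{y_i}{y_j}\le16t$, then $\Phi_{-v}(i,j)\le16t-32t+16t=0$. As $w_i=y_i$ on $J$, (\ref{shallow}) and (\ref{rows}) give $\mu(A)(\mu(A)-\frac18)\le\delta$. Hence $\mu(A)\le\frac14$.

Now let $i$ satisfy $\ip\theta{w_i}\ge s$, that is, $\ip v{w_i}\ge48t$. The indices $j\in J\setminus A$ with $\ip{w_i}{y_j}\le16t$ have measure at least $\frac{11}{16}-\frac14-\frac18>\frac14$. For each of them,
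\[
\Phi_v(i,j)=\frac{\ip{w_i}{y_j}-\ip v{w_i}}{u_i}-\ip v{y_j}+16t\le-\frac{32t}{u_i}+32t\le0 .
\]
By (\ref{shallow}), such indices $i$ have measure at most $4\delta$. The same holds for $-\theta$, so
\begin{equation}\label{marginal}
\mu\{i:|\ip\theta{w_i}|\ge s\}\le8\delta\qquad(\Vert\theta\Vert=1).
\end{equation}

\textit{Step 2: discarding a few observations.} By (\ref{marginal}), Lemma \ref{nikishin} applies with $\eta=8\delta$. It gives a set $E$ with $\mu(E)\le80\delta\le\frac1{64}$ and
\begin{equation}\label{tail}
\mu\{i\notin E:|\ip\theta{w_i}|\ge\tau\}\le256\,\delta s^2/\tau^2\qquad(\Vert\theta\Vert=1,\ \tau\ge3s).
\end{equation}
Moreover,
\begin{equation}\label{norm}
\Vert w_i\Vert\le s\min\{2\sqrt k,\,16\sqrt{\delta n}\}\qquad(i\notin E).
\end{equation}
The first bound is part of the lemma. The second is clear if $\Vert w_i\Vert<3s$, since $\delta n\ge1$. Otherwise take $\theta=w_i/\Vert w_i\Vert$ and $\tau=\Vert w_i\Vert$ in (\ref{tail}), whose left side is then at least $1/n$.

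Next let
\[
F=\big\{i:\ \mu\{j:\ip{y_i}{y_j}<0\}>64\delta\big\}.
\]
By (\ref{shallow}) with $v=0$, we have $\mu(F)\le\frac1{64}$.

\textit{Step 3: a fixed point.} With $y_i,t_i,t,s,F$ computed from $\lambda$, let $\Gamma(\lambda)$ be the set of all $\xi\in\Lambda$ such that
\begin{itemize}
\item[(i)] $\xi_i=0$ for $i\in F$;
\item[(ii)] $\E_i\,\xi_it_i\ge t/32$;
\item[(iii)] $\xi_i\Vert y_i\Vert\le s\min\{2\sqrt k,16\sqrt{\delta n}\}$ for all $i$;
\item[(iv)] $\E_i\big(\xi_i|\ip\theta{y_i}|-as\big)_+\le256\,\delta s/a$ for all unit vectors $\theta$ and all $a\ge3$.
\end{itemize}
Each condition is convex in $\xi$.

To see that $\Gamma(\lambda)$ is nonempty, take $\xi_i=u_i$ outside $E\cup F$ and $\xi_i=0$ on $E\cup F$. By (\ref{quantile}), $\E_i\xi_i\ge1-\frac1{16}-\frac1{32}$, so $\xi\in\Lambda$. Condition (i) is clear. We have $\xi_it_i=t$ on $\{t_i\ge t\}\setminus(E\cup F)$, a set of measure at least $\frac1{32}$, which gives (ii). Condition (iii) is (\ref{norm}). Condition (iv) follows by integrating (\ref{tail}) over $\tau\ge as$.

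The graph of $\Gamma$ is closed. Indeed, (ii)--(iv) are non--strict inequalities between continuous functions of $(\lambda,\xi)$. For each $i$ the set $\{\lambda:i\in F\}$ is open, so (i) also passes to limits. By Kakutani's theorem there is $\lambda\in\Gamma(\lambda)$, which we now fix.

\textit{Step 4: the weighted vectors.} Put $z_i=\lambda_iy_i$ and $L=\E_i\Vert z_i\Vert^2$. As $o$ is the barycenter, $\E_jz_j=0$.

Fix $i$ with $z_i\ne0$, and let $f_j=\ip{z_i}{z_j}/\Vert z_i\Vert$. Then $\E_jf_j=0$, and $\mu\{j:f_j<0\}\le64\delta$ by (i). Using (iv) with $\theta=z_i/\Vert z_i\Vert$ and $a=3$,
\begin{equation}\label{L1}
\E_j|f_j|=2\,\E_j(-f_j)_+\le2\Big(3s\cdot64\delta+\frac{256}3\,\delta s\Big)\le560\,\delta s .
\end{equation}
Together with (ii), this gives
\[
\frac t{32}\le\E_i\lambda_it_i=\E_i\E_j|\ip{z_i}{z_j}|\le560\,\delta s\,\E_i\Vert z_i\Vert\le560\,\delta s\sqrt L .
\]
Since $t=s^2/(144h)>0$, it follows that
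\begin{equation}\label{long}
s\le3\cdot10^6\,h\,\delta\sqrt L .
\end{equation}

We now bound $L$ from above in two ways. First, (iii) gives $L\le256\,\delta s^2n$. Second, $|f_j|\le\Vert z_j\Vert\le3s\sqrt k$ by (iii). So (\ref{L1}) and (iv) give
\begin{align*}
\E_jf_j^2&=2\int_0^{3s\sqrt k}\E_j(|f_j|-\tau)_+\,d\tau\\
&\le6s\cdot560\,\delta s+512\,\delta s^2\int_{3s}^{3s\sqrt k}\frac{d\tau}\tau\ \le\ 3600\,\delta s^2\log(ek).
\end{align*}
The $k\times k$ matrix $\Sigma=\E_iz_iz_i^t$ satisfies $(\operatorname{tr}\Sigma)^2\le k\operatorname{tr}(\Sigma^2)$. Therefore
\[
L^2\le k\,\E_i\E_j\ip{z_i}{z_j}^2\le3600\,\delta s^2\,k\log(ek)\,L .
\]
With $m=\min\{n,k\log(ek)\}$, the two bounds give $\sqrt L\le60\,s\sqrt{\delta m}$. Substituting in (\ref{long}), we get $1\le10^9\,h\,\delta^{3/2}m^{1/2}$. This is $\delta\ge10^{-6}(h^2m)^{-1/3}$.

(b) By (\ref{cond}) we may assume $P(B)=1$. Take empirical measures $P_n$ carried by $B$ that converge weakly to $P$, and let $p_n$ be a deepest point of $P_n$. The $p_n$ lie within distance $3r$ of the center of $B$, so $p_n\to p$ along a subsequence. The set $\{(p',x,x'):p'\in B_{xx'}\}$ is closed in $\M^3$. By the portmanteau theorem and (a), along this subsequence,
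\[
BD(p;P)\ge\limsup BD(p_n;P_n)\ge c\,\big(h^2k\log(ek)\big)^{-1/3}.
\]
In $\R^k$ we have $\kappa=0$ and $h=1$, and the last assertion follows by letting $r\to\infty$. \QEDB

\item \textbf{Proof of Theorem \ref{pinched}.}

By (\ref{cond}), applied to larger and larger balls, we may assume that $P$ has bounded support. We may also assume $\Delta(P)\le1/200$. Let $o$ minimize $p\mapsto\E\log\cosh(d(p,X)/2)$, where $X$ has distribution $P$, and put
\[
W(x)=\tanh\big(d(o,x)/2\big)\,\frac{\log_ox}{d(o,x)},\qquad W(o)=0 .
\]
The gradient vanishes at $o$, so $\E W(X)=0$.

Take $x,x'\ne o$. Let $a=d(o,x)$, $b=d(o,x')$ and $\ell=d(x,x')$, and let $\alpha$ be the angle at $o$. Comparison with the hyperbolic plane (see \cite[II.1]{bridson1999}) gives
\begin{align*}
\cosh\ell&\ge\cosh a\cosh b-\sinh a\sinh b\cos\alpha,\\
\cosh d\big(o,\tfrac{xx'}2\big)&\le\frac{\cosh a+\cosh b}{2\cosh(\ell/2)} .
\end{align*}
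Suppose that $\cos\alpha\le\tanh(a/2)\tanh(b/2)$. Since $\sinh a\tanh(a/2)=\cosh a-1$, the first inequality yields $\cosh a+\cosh b\le1+\cosh\ell=2\cosh^2(\ell/2)$. The second then shows that $o\in B_{xx'}$. This also holds trivially if $x$ or $x'$ equals $o$.

Consequently the variable
\[
G=\ip{W(X_1)}{W(X_2)}-\Vert W(X_1)\Vert^2\,\Vert W(X_2)\Vert^2
\]
satisfies $\Pr(G\le0)\le\Delta(P)$. As $G\ge-2$,
\[
\big(\E\Vert W(X)\Vert^2\big)^2=-\E G\le2\Delta(P)\le\tfrac1{100}.
\]
Since $\tanh^2(1/2)>1/5$, Markov's inequality gives $\Pr(d(o,X)>1)\le1/2$. Apply Theorem \ref{lower}(b) to the ball of radius $1$ around $o$. \QEDB

\item \textbf{Proof of Theorem \ref{upper}.}

Let $q$ be a prime with $q^3\le k$. Fix $o\in\M$ and place the points $a_i$ of Lemma \ref{config} in $T_o\M$. For small $\sigma>0$, the open sets
\[
U_i=\{\exp_o(\sigma a):\Vert a-a_i\Vert<\sigma\}
\]
lie in a strongly convex neighborhood of $o$. Let $I_\sigma(p)$ be the set of pairs $(i,j)$ such that $p\in B_{xx'}$ for some $x\in U_i$ and $x'\in U_j$. We claim that, for small $\sigma$, we have $|I_\sigma(p)|\le2N^2/q$ for all $p\in\M$.

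If not, there are $\sigma_l\to0$, points $p_l$ and a fixed set $I$ with $I_{\sigma_l}(p_l)=I$ and $|I|>2N^2/q$. We have $d(o,p_l)=O(\sigma_l)$. So, along a subsequence, $p_l=\exp_o(\sigma_lv_l)$ with $v_l\to v$. As $\sigma\to0$,
\[
\sigma^{-1}d\big(\exp_o(\sigma a),\exp_o(\sigma b)\big)\to\Vert a-b\Vert
\]
uniformly for bounded $a,b$. For $(i,j)\in I$, the rescaled centers of the balls covering $p_l$ therefore converge to the only point at distance $\Vert a_i-a_j\Vert/2$ from both $a_i$ and $a_j$. Their rescaled radii converge to that distance. Thus $v\in B_{a_ia_j}$ for all $(i,j)\in I$, which contradicts Lemma \ref{config}.

Fix $\sigma$ as in the claim. If $P=\sum_i\pi_iQ_i$, where $Q_i$ is a distribution carried by $U_i$ and $0\le\pi_i\le\beta/N$, then
\begin{equation}\label{mixture}
\Delta(P)\le2\beta^2/q .
\end{equation}

(a) The bound is trivial if $k<8$. Otherwise Bertrand's postulate gives a prime $q$ with $k^{1/3}/2<q\le k^{1/3}$. Use (\ref{mixture}) with $\beta=1$. The $Q_i$ may be chosen with smooth compactly supported densities, or uniform on disjoint finite sets of any common size.

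(b) Let $m=\min\{n,k\}$. The bound is trivial if $m<16$. Otherwise choose a prime $q$ with $\frac12(m/2)^{1/3}<q\le(m/2)^{1/3}$, so that $N\le2q^3\le n$. Distribute $n$ distinct points among the $U_i$ as evenly as possible. Then (\ref{mixture}) holds for $P_n$ with $\beta=2$, and (\ref{UV}) gives
\[
\max_p\widehat{BD}_n(p)\le\frac{16}{15}\cdot\frac8q\le22\,m^{-1/3}.
\]
\QEDB

\item \textbf{Proof of Theorem \ref{breakdown}.}

Write $\Delta=\Delta(P)$ and $P_\eps=(1-\eps)P+\eps Q$.

(a) We adapt the argument of \cite{donoho1992}. We have $\Delta(P_\eps)\ge(1-\eps)^2\Delta$ and
\[
BD(p;P_\eps)\le(1-\eps)^2BD(p;P)+1-(1-\eps)^2 .
\]
So every deepest point $p$ of $P_\eps$ satisfies $BD(p;P)\ge1+\Delta-(1-\eps)^{-2}$. If $\eps<\Delta/4$, the right side is positive, because $(1-\eps)^2(1+\Delta)>(1-\Delta/2)(1+\Delta)\ge1$. Since $BD(\cdot;P)$ vanishes at infinity, $p$ lies in a bounded set that does not depend on $Q$.

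(b) Let $e'$ be a unit vector orthogonal to $e$. For $R>1$ put
\[
z=R^2e',\qquad b_\pm=z\pm R^4e+R^3e',
\]
and let $Q$ be uniform on $\{b_+,b_-\}$. Then
\[
BD(p;P_\eps)=(1-\eps)^2BD(p;P)+\eps(1-\eps)\sum_\pm\Pr(p\in B_{Xb_\pm})+\eps^2BD(p;Q).
\]
We have $\ip{b_+-z}{b_--z}=R^6-R^8<0$. For each fixed $x$, we also have $\ip{x-z}{b_\pm-z}=-R^5+O(R^4)$. Hence
\begin{equation}\label{far}
\liminf_{R\to\infty}BD(z;P_\eps)\ge2\eps(1-\eps)+\eps^2/2 .
\end{equation}

Fix $M>0$. Uniformly for $\Vert p\Vert\le M$ and for $x$ in a bounded set,
\[
R^{-4}\ip{x-p}{b_\pm-p}=\pm\ip{x-p}e+O(1/R).
\]
So $p\in B_{xb_+}\cap B_{xb_-}$ forces $\ip{x-p}e=O(1/R)$. The distribution function of $\ip Xe$ is uniformly continuous, and bounded sets carry mass arbitrarily close to one. Thus $\Pr(p\in B_{Xb_+}\cap B_{Xb_-})\to0$ uniformly for $\Vert p\Vert\le M$. Also $BD(p;Q)\le1/2$ for $p\neq b_\pm$. Therefore
\[
\limsup_{R\to\infty}\sup_{\Vert p\Vert\le M}BD(p;P_\eps)\le(1-\eps)^2\Delta+\eps(1-\eps)+\eps^2/2 .
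\]
If $\Delta/(1+\Delta)<\eps<1$, this is smaller than the right side of (\ref{far}). For large $R$, all deepest points of $P_\eps$ then have norm greater than $M$, and $M$ was arbitrary. \QEDB

\item \textbf{Proof of Theorem \ref{hilbert}.}

(a) Let $V$ be a finite dimensional subspace containing the sample. The orthogonal projection onto $V$ does not increase the distance to the center of any ball $B_{x_ix_j}$. So $\widehat{BD}_n$ has the same maximum on $V$ as on $\Hs$. The lower bound follows from Theorem \ref{lower}(a) with $\kappa=0$, together with (\ref{UV}). The upper bound is Theorem \ref{upper}(b) in a subspace of dimension $n$.

(b) Choose a prime $q>4/\eps$, and place the points of Lemma \ref{config} in a finite dimensional subspace $V$. Finitely many compact balls with empty intersection still have empty intersection after a small enlargement. Hence there is $\rho>0$ such that no point of $V$ is within distance $2\rho$ of $B_{a_ia_j}$ for more than $2N^2/q$ pairs. By projection the same holds in $\Hs$. If $\Vert x-a_i\Vert\le\rho$ and $\Vert x'-a_j\Vert\le\rho$, then every point of $B_{xx'}$ is within distance $2\rho$ of $B_{a_ia_j}$.

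Let $P$ be the law of $a_I+Z$, where $I$ is uniform on $\{1,\dots,N\}$ and $Z$ is an independent non--degenerate Gaussian element with $\Pr(\Vert Z\Vert>\rho)<\eps/4$. Then
\[
\Delta(P)\le\frac2q+2\Pr(\Vert Z\Vert>\rho)<\eps ,
\]
and Theorem \ref{breakdown}(b) gives $\eps^*(P)\le\Delta(P)$. \QEDB
\end{enumerate}

\end{document}
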